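# Exact sparse tracking meets a speed limit

Claude

*Autonomous unpublished manuscript*

***Abstract*—Online iterative soft thresholding follows the minimizer of a dynamic Elastic-net with two matrix-vector products per time step. We ask what any algorithm can achieve with these two products when other computation is free. The sensing matrix is arbitrary, with norm at most one, and measurements are noiseless. The signal starts from zero and has ℓ₁ norm at most nλ, where λ is the ℓ₁ weight and n is large; the ℓ₂ weight is at most 1/n. We prove that the largest ℓ₁ speed at which a randomized algorithm can output the exact minimizer, with one step of delay and with high probability for n² steps, has order λ/log²n. A deterministic algorithm does so forever at speed of order λ/(log²n log log n). Exact tracking at speed σ gives dynamic regret at most σ²/2 per step, which is asymptotically optimal. In contrast, at speed C(ε)λ/log²n, every deterministic algorithm incurs at least n^(1/2−ε)σ² per step on some high-dimensional instance.**

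When a sparse signal changes while it is being measured, a recovery algorithm has time for only a few operations between consecutive measurements. Fosson, Matamoros, Gregori and Magli [1] studied this situation through online convex optimization, with no model for the evolution of the signal. At time $t$ the learner plays $x_t\in\mathbb R^N$, reads $y_t=A\widetilde x_t\in\mathbb R^M$, and pays the Elastic-net cost

$$f_t(x)=\tfrac12\|y_t-Ax\|_2^2+\lambda\|x\|_1+\tfrac\mu2\|x\|_2^2 .$$

With $x_t^\star=\operatorname{argmin}f_t$, the dynamic regret is $Reg_T^d=\sum_{t=1}^T[f_t(x_t)-f_t(x_t^\star)]$. For online iterative soft thresholding (IST) and online ADMM, [1] states the bound $O(1+\widetilde C_T)$, where $\widetilde C_T=\sum_t\|\widetilde x_t-\widetilde x_{t-1}\|_2$. This bound measures the motion of the *signal*, whereas the general theory [2] measures that of the minimizer.

Later regret analyses of the Elastic-net [3], [4] rely on contraction, so their constants depend on the conditioning. The error bounds of [5] require a restricted isometry. For smooth strongly convex costs, regret of the order of the squared path length is known if the number of gradients per step grows with the condition number [6], and lower bounds on the tracking error are given in [7]. Approximate tracking without strong convexity is accelerated in [8]. Homotopy methods [9] do track exactly, but they spend matrix-vector products at every breakpoint, and Lasso paths can have exponentially many breakpoints [10].

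In this work we show that a bound on the motion of the signal allows much more than these results suggest. Below a certain speed, the two products of an IST step suffice to compute $x_t^\star$ exactly, for every matrix. We locate this speed, and we show that the regret of deterministic algorithms jumps by a polynomial factor beyond it.

Throughout, we assume

$$\|A\|_2\le1,\qquad n:=\beta/\lambda\ge4,\qquad 0<\mu\le 1/n .$$

The last condition makes the $\ell_1$ term dominate the penalty on the $\ell_1$ ball of radius $\beta$. The class $\mathcal S(\beta,\sigma)$ consists of the signals with

$$\widetilde x_t=0\ \ (t\le0),\qquad \|\widetilde x_t\|_1\le\beta,\qquad \|\widetilde x_t-\widetilde x_{t-1}\|_1\le\sigma .$$

A *two-product algorithm* knows all dimensions and parameters, but not $A$. After reading $y_t$, it chooses one right product $Av$ and one left product $A^\top w$, in either order, and then plays $x_{t+1}$. Its other computations are arbitrary measurable operations, as is usual in oracle complexity [11]. Online IST is an example. For randomized algorithms, the instance is fixed before the random choices. Step $t$ is *exact* if $x_{t+1}=x_t^\star$.

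Let $L=\lceil\log_2n\rceil+4$. We prove three theorems.

**Theorem 1.** *For every $A$ and every signal in $\mathcal S(\beta,\sigma)$, the two-product algorithm of Table I has the following properties.*

*(a) With deterministic thresholds and $\sigma\le\lambda/[40L^2(1+\ln L)]$, every step is exact.*

*(b) With random thresholds and $\sigma\le\lambda/(150L^2)$, the first $T$ steps are exact with probability at least $1-Te^{-\lambda/(8\sigma)}$.*

*Whenever the first $T$ steps are exact,*

$$Reg_T^d\le\tfrac12\sum_{t=1}^T\|y_t-y_{t-1}\|_2^2\le\tfrac12\sigma^2T. \tag{1}$$

**Theorem 2.** *Let $n$ be sufficiently large and $\sigma\ge6000\lambda/\ln^2n$. For every randomized two-product algorithm, there are a matrix $A$, a signal in $\mathcal S(\beta,\sigma)$ and a horizon $T\le n\ln^2n$ such that, with probability one, more than half of the first $T$ steps are not exact.*

**Theorem 3.** *For each $\varepsilon\in(0,1/2)$ there are $C_\varepsilon,n_\varepsilon$ with the following property. Let $n\ge n_\varepsilon$, $\sigma\ge C_\varepsilon\lambda/\ln^2n$ and $T\ge n$. For every deterministic two-product algorithm, there are a matrix $A$ and a signal in $\mathcal S(\beta,\sigma)$ such that*

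$$Reg_T^d\ge n^{1/2-\varepsilon}\lambda^2\,T .$$

Theorems 1(b) and 2 identify $\Theta(\lambda/\log^2n)$ as the speed limit of exact tracking, for all horizons between $n\ln^2n$ and $n^{\ln n}$. For large $n$ and $T$, even unlimited computation cannot improve the constant $1/2$ in (1), while online IST can miss (1) by a factor of order $n$ (Remark 1).

Theorems 1(a) and 3 show that the best deterministic regret per step passes from about $\sigma^2/2$ to at least $n^{1/2-\varepsilon}\sigma^2$ while the speed increases by a factor $O_\varepsilon(\log\log n)$. We do not know whether this last factor can be removed. Determinism is necessary in Theorem 3 (Remark 2). Table II compares these results with earlier ones.

In both lower bounds, the signals are $n$-sparse and change in at most one coordinate per step. The matrices have $M<N$, are highly coherent, and have dimensions that grow with $T$. Some growth is unavoidable, since $M$ left products reveal $A$. Constants are not optimized, and Theorem 1 bounds the number of products, not the running time.

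The proofs borrow several known ideas. Selecting columns by residual correlations is the principle of screening rules [12]. The factor $\log^2n$ comes from the dyadic proof of the Rademacher–Menshov inequality, and its sharpness from the Hilbert-matrix example for that inequality [13]. Random thresholds come from cup games [14]. Theorem 3 uses a resisting oracle [11] and a determinant potential similar to that of online row sampling [15].

**Table I. PROPOSED ALGORITHM**

*Notation and initialization*

Let $\delta=\lambda/(2L)$, and let $\ell$ be the power of two in $(\lambda/(8\sigma),\lambda/(4\sigma)]$. A *block* of depth $j\in\{1,\dots,L\}$ is an integer interval $[a2^{L-j}\ell,(a+1)2^{L-j}\ell)$ with $a\in\mathbb Z$. The *window* $I^-$ of a block $I$ is the preceding block of the same depth, and $s(I)=\min I^-$.

Set $p_t=0$ for $t\le0$. At depth 1 put $d^I=p_{s(I)}$. At other depths put $d^I=p_{s(I)}-p_{s(I')}$, where $I'$ is the parent of $I$. Define

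$$E^I(i)=\sum_{J\supseteq I}d^J(i)^2 .$$

The deterministic thresholds are $\theta_i(j)=j\delta^2$. The random thresholds are $\theta_i(j)=U_iL\delta^2$, with $U_i$ independent and uniform on $(0,1]$.

A block $I$ *requests* column $i$ if $E^I(i)\ge\theta_i(\operatorname{depth}I)$ and no larger block containing $I$ has this property. Its requests are known at time $s(I)$.

Start with $S=\emptyset$ and $x_1=0$.

*For $t=1,2,\dots$*

1. Read $y_t$. Using the stored columns, let $x_{t+1}$ minimize $f_t$ over vectors supported on $S$.
2. Compute $p_t=A^\top(y_t-Ax_{t+1})$ with the left product.
3. Among the requests whose window contains $t$ and whose column $i$ is not in $S$, take one with the shortest window, if any exists. Obtain $Ae_i$ with the right product, store it, and add $i$ to $S$.

**Table II. TRACKING GUARANTEES**

| | Guarantee | Assumptions |
|---|---|---|
| [1] | $Reg_T^d=O(1+\widetilde C_T)$ | Elastic-net with fixed parameters |
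| [8] | Asymptotic loss $O(\omega^{2/3})$ | Compact domain, small cost variation $\omega$ per step |
| [9] | Exact | Number of products depends on the path |
| Theorem 1(a) | Exact, $Reg_T^d\le\sigma^2T/2$ | Deterministic, $\sigma\lesssim\lambda/(\log^2n\log\log n)$ |
| Theorem 1(b) | The same, with high probability | Randomized, $\sigma\lesssim\lambda/\log^2n$, $T\le n^{\ln n}$ |
| Theorem 2 | Most steps inexact in the worst case | Randomized, $\sigma\gtrsim\lambda/\log^2n$ |
| Theorem 3 | Worst-case $Reg_T^d\ge n^{1/2-\varepsilon}\lambda^2T$ | Deterministic, $\sigma\ge C_\varepsilon\lambda/\ln^2n$ |

The proofs start from a regularity property of the residual correlations $p_t^\star=A^\top(y_t-Ax_t^\star)$, which holds regardless of conditioning.

**Lemma 1.** *For a signal in $\mathcal S(\beta,\sigma)$, we have $|p_t^\star(i)|\ge\lambda$ on the support of $x_t^\star$, and*

$$\|p_t^\star-p_s^\star\|_2\le\|\widetilde x_t-\widetilde x_s\|_2,\qquad \|p_t^\star-p_s^\star\|_2^2\le\tfrac52\lambda\|\widetilde x_t-\widetilde x_s\|_1. \tag{2}$$

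*Moreover, with $\phi(x)=f_{t-1}(x)-f_{t-1}(x_{t-1}^\star)$,*

$$f_t(x)-f_t(x_t^\star)\le\Big(\sqrt{\phi(x)}+\|y_t-y_{t-1}\|_2/\sqrt2\Big)^2. \tag{3}$$

*Proof.* Optimality gives $p_t^\star=\xi_t+\mu x_t^\star$ with $\xi_t\in\lambda\,\partial\|x_t^\star\|_1$, which proves the first claim. Let $\Delta$ denote the difference between times $t$ and $s$. Then

$$\|\Delta p^\star\|_2^2\le\|A(\Delta\widetilde x-\Delta x^\star)\|_2^2=\langle\Delta\xi+\mu\Delta x^\star,\Delta\widetilde x-\Delta x^\star\rangle .$$

Since $\langle\Delta\xi,\Delta x^\star\rangle\ge0$, the right side is at most $\langle\Delta p^\star,\Delta\widetilde x\rangle$. It is also at most $2\lambda\|\Delta\widetilde x\|_1+\frac\mu4\|\Delta\widetilde x\|_2^2$. As $\mu\|\Delta\widetilde x\|_1\le2\lambda$, both parts of (2) follow.

Let $b=y_t-y_{t-1}$. Optimality also gives $\phi(x)\ge\frac12\|A(x-x_{t-1}^\star)\|_2^2$. Hence

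$$f_t(x)-f_t(x_{t-1}^\star)=\phi(x)-\langle b,A(x-x_{t-1}^\star)\rangle$$

lies between $-\frac12\|b\|_2^2$ and $\phi(x)+\|b\|_2\sqrt{2\phi(x)}$. The upper bound at $x$ and the lower bound at $x_t^\star$ give (3). ∎

**Proof of Theorem 1.** Consider the ideal run in which the requests are computed from $p_t^\star$. If in this run $S$ contains the support of $x_t^\star$ at the start of each step $t\le T$, then by induction the actual run coincides with it and is exact. In that case (3) gives (1). We therefore analyze the ideal run.

For a block $I$ with parent $I'$, we have $s(I)-s(I')\in\{|I|,2|I|\}$. Blocks of depth 1 have length at least $\beta/\sigma$. In both cases (2) yields

$$\|d^I\|_2^2\le5\lambda\sigma|I|. \tag{4}$$

Blocks with $s(I)\le0$ make no requests.

*Active columns are requested in advance.* Suppose $x_t^\star(i)\ne0$, and let $I\ni t$ have depth $L$. Since $t-s(I)<2\ell$, Lemma 1 gives

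$$|p^\star_{s(I)}(i)|\ge\lambda-2\ell\sigma\ge L\delta .$$

Now $p^\star_{s(I)}=\sum_{J\supseteq I}d^J$ is a sum of $L$ terms, so $E^I(i)\ge L\delta^2\ge\theta_i(L)$ by Cauchy–Schwarz. Thus some block containing $t$ requests $i$. Its window lies in $[1,t-1]$.

*A condition for meeting the deadlines.* For a block $K$, let $X_K$ count the distinct columns having a request with window contained in $K$. Suppose a column requested with window $K$ is still missing at the end of $K$. At each step of $K$, another column was then fetched, for a window that meets $K$ and is no longer than $K$. Such a window is contained in $K$, so $X_K>|K|$. It therefore suffices to prove $X_K\le|K|$ for all blocks $K\subseteq[1,T]$.

*Deterministic thresholds.* Let $K$ have depth $j_0$, and let $K^+$ be the next block of that depth. Suppose that $I$ has depth $j$, satisfies $I^-\subseteq K$, and requests $i$. Then $I\subseteq K\cup K^+$. Its ancestor of depth $j_0-1$, if there is one, is below its threshold. The blocks $J\supseteq I$ of depths $j_0,\dots,j$ therefore contribute at least $(j-j_0+1)\delta^2$ to $E^I(i)$. Consequently,

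$$\sum_{\substack{J\subseteq K\cup K^+\\ \operatorname{depth}J\ge j_0}}\frac{d^J(i)^2}{\operatorname{depth}J-j_0+1}\ge\delta^2 .$$

Summing over $i$ and using (4) gives $X_K\delta^2\le10\lambda\sigma|K|(1+\ln L)$. Under the hypothesis of (a), $X_K\le|K|$.

*Random thresholds.* Block $I$ requests $i$ with probability at most $d^I(i)^2/(L\delta^2)$. In the ideal run, $X_K$ is a sum of independent indicators, one per column. By (4) and the hypothesis of (b),

$$\mathbb EX_K\le5\lambda\sigma|K|/\delta^2\le e^{-2}|K| .$$

Hence $\mathbb P(X_K\ge|K|)\le(\mathbb EX_K)^{|K|}/|K|!\le e^{-|K|}\le e^{-\lambda/(8\sigma)}$. At most $2T/\ell\le T$ blocks lie in $[1,T]$, and a union bound concludes. ∎

For the lower bounds we rescale the signal so that $\lambda=1$ and $\beta=n$. The class $\mathcal S(\beta,\sigma)$ grows with $\sigma$, so we may decrease $\sigma$ to a convenient value. Both bounds use the following example, in which columns reach the activation level faster than they can be fetched.

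**Lemma 2.** *Let $G\ge2$, $D$, $R$ be positive integers with $D\ge2/\sigma$ and $R/D\le\sigma\ln^2G/80$. There is a matrix $H$ with $2G$ rows and $\|H\|_2^2\le1/2$, made of $2G$ initial columns and $G$ groups $\Omega_{G+1},\dots,\Omega_{2G}$ of $R$ identical columns each, with the following property.*

*Let $v_0=0,v_1,\dots,v_{2GD}$ fill the initial coordinates to height $D\sigma$, one after another, adding $\sigma$ at each step. For $G<g\le2G$, the vector $H^\top Hv_{gD}$ equals $1$ on $\Omega_g$, and its other entries lie in $[0,1)$.*

*Proof.* Put $Z_g=\sum_{j=0}^{g-1}(j+\frac12)^{-1}$ and $\vartheta^2=1/(2D\sigma)$. The initial columns are $\vartheta e_s$. The columns of $\Omega_g$ equal $2\vartheta h_g$, where

$$h_g(s)=\frac1{Z_g\,(g-s+\frac12)},\qquad 1\le s\le2G .$$

By Hilbert's inequality, every finite submatrix of $\big((g-s+\frac12)^{-1}\big)_{g,s\in\mathbb Z}$ has norm at most $\pi$. Since $Z_g\ge\ln G$,

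$$\|H\|_2^2\le\vartheta^2\big(1+4\pi^2R/\ln^2G\big)\le\tfrac14+\tfrac{2\pi^2}{80}<\tfrac12 .$$

The initial entries of $H^\top Hv_{gD}$ are $0$ or $1/2$. Its entries on $\Omega_{g'}$ equal $\sum_{s\le g}h_{g'}(s)=1-Z_{|g-g'|}/Z_{g'}$, and $|g-g'|<g'$. ∎

**Proof of Theorem 2.** Take

$$G=\lfloor n/6\rfloor,\quad \sigma=5120/\ln^2G,\quad D=\lceil2/\sigma\rceil,\quad R=64D,\quad T=8GD .$$

For large $n$ we have $\sigma\le6000/\ln^2n$, $2GD\sigma\le n$ and $T\le n\ln^2n$. The signal follows $v_1,\dots,v_{2GD}$, pausing for $6D$ additional steps at each $v_{gD}$ with $g>G$. Let

$$A=\begin{pmatrix}(1+\eta)H\\ [\,0\ \ \Gamma\,]\end{pmatrix},$$

where $\Gamma$ has $3T+1$ rows and acts on the $GR$ group coordinates. The measurements do not depend on $\Gamma$.

Let $z_g$ minimize over $\mathbb R^{\Omega_g}$ the quadratic

$$Q_g(x)=\tfrac12\|A(v_{gD}-x)\|_2^2+\mathbf 1^\top x+\tfrac\mu2\|x\|_2^2 .$$

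Its gradient at zero is $(1-(1+\eta)^2)\mathbf 1$, so $z_g\ne0$ for $\eta>0$. When $\Gamma=0$, $z_g$ is a positive multiple of $\mathbf 1_{\Omega_g}$ that tends to zero with $\eta$. By Lemma 2, we can fix a small $\eta>0$ for which the residual correlations of $z_g$ outside $\Omega_g$ have modulus less than 1, for every $g$. These strict inequalities, and the positivity of $z_g$, persist for all sufficiently small $\Gamma$. For such $\Gamma$ we have $\|A\|_2\le1$, and $x_t^\star=z_g$ throughout the pause at $v_{gD}$.

Fix the random seed of the algorithm, and let $\Gamma$ have independent standard Gaussian entries. Regard the actions $x_2,\dots,x_{T+1}$ as additional right queries. Let $V_j$ be the span of the first $j$ right queries, restricted to the group coordinates. We claim that almost surely, for all $g$ and $j$,

$$z_g\in V_j\setminus V_{j-1}\ \Longrightarrow\ \mathbb R^{\Omega_g}\subseteq V_j. \tag{5}$$

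Let $W$ be the span of the left queries preceding the $j$-th right query, restricted to the rows of $\Gamma$. Every answer is a known affine function of $\Gamma$, chosen on the basis of earlier answers. By induction on the queries, $P_{W^\perp}\Gamma P_{V_{j-1}^\perp}$ is therefore conditionally standard Gaussian on these subspaces just before the $j$-th right query is answered. The same holds for $P_{W^\perp}\Gamma P_{V_j^\perp}$ just after. Since $\dim(W+\Gamma V_{j-1})\le3T$, the first fact shows that almost surely $\Gamma x\notin W$ for all $x\in V_j\setminus V_{j-1}$.

Now condition on the answers up to and including the $j$-th right query. They determine the minimizer $\hat z$ of $Q_g$ on $V_j\cap\mathbb R^{\Omega_g}$, and also $\Gamma\hat z$. If (5) fails, then $z_g=\hat z\notin V_{j-1}$, and $e_i\notin V_j$ for some $i\in\Omega_g$. The equation $\partial_iQ_g(\hat z)=0$ then prescribes the value of $\langle\Gamma e_i,\Gamma\hat z\rangle$. But when $e_i\notin V_j$ and $\Gamma\hat z\notin W$, this quantity is conditionally a nondegenerate Gaussian. This proves (5).

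The final space has dimension at most $2T=GR/4$. By (5), at most $G/4$ of the vectors $z_g$ are ever played. By Fubini's theorem, some fixed and sufficiently small $\Gamma$ has this property for almost every seed. For that $\Gamma$, at least $\frac34G\cdot6D>T/2$ steps are not exact. ∎

The errors forced by this proof may be tiny. To obtain large errors, we hide many ill-conditioned problems in a group that the algorithm has not had time to explore.

**Proof of Theorem 3.** Set

$$\alpha=\varepsilon/4,\quad G=\lceil n^\alpha\rceil,\quad m=\lceil n^{1/2-\alpha}\rceil,\quad D=4m^2,\quad R=\lceil100/\alpha\rceil D,$$

$$\sigma=\frac{80R}{D\alpha^2\ln^2n},\quad k=3m+1,\quad \nu=n^\alpha,\quad \gamma=n^4,\quad \kappa^2=\frac1{8\nu}.$$

The formula for $\sigma$ defines $C_\varepsilon$. All estimates below are for $n$ large in terms of $\varepsilon$. In particular, Lemma 2 applies, $\sigma\le1$ and $5GD\le n$.

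Let $A_0$ be block diagonal with $\lceil7T\gamma\rceil$ copies of $H$, followed by $\lceil7T\gamma\rceil$ zero columns, which we call *spare*. The matrix is $A=\binom{A_0}{B}$, where $B$ has $3T+1$ rows and is constructed while simulating the algorithm.

*Step 1: the resisting oracle.* We select pairs $(q,c)$, consisting of a vector in $\mathbb R^N$ and a coordinate, and unit vectors $w\in\mathbb R^{3T+1}$. We maintain two spaces:

- $V$ is spanned by all actions, signals and right queries so far, and by $q$ and $e_c$ for all selected pairs.
- $W$ is spanned by the selected $w$ and by the left queries, restricted to the rows of $B$.

When selected, each $w$ is orthogonal to $W$, and each pair satisfies

$$q\perp V,\qquad q(c)=1,\qquad\|q\|_2^2\le\nu. \tag{6}$$

A *chain* is a list $(q_0,c_0),w_1,(q_1,c_1),\dots,w_k,(q_k,c_k)$. Define

$$B=\kappa\sum_{\text{chains}}\ \sum_{l=1}^kw_l(q_l-q_{l-1})^\top .$$

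The $w$ are orthonormal and the $q$ are orthogonal, so

$$\|Bx\|_2^2=\kappa^2\sum_{\text{chains}}\sum_l\langle q_l-q_{l-1},x\rangle^2\le4\kappa^2\sum_q\langle q,x\rangle^2\le\tfrac12\|x\|_2^2. \tag{7}$$

Thus $\|A\|_2\le1$.

A chain is built over $2m$ time steps. Each step requires three answers: the measurement and the two products. The first item of the list is selected at the start. For each answer, we insert the queried vector into $V$ or $W$, select the next item, and only then reply. The remaining two items, $w_k$ and $(q_k,c_k)$, are selected after the $2m$ steps. When no chain is in progress, we insert and reply without selecting anything.

Every rank-one term of $B$ couples neighboring items of a list. A term can affect a right answer only if its $q$ was selected before the insertion, and a left answer only if its $w$ was. In either case, both of its factors are known when we reply. All replies therefore agree with the final $B$, and the deterministic algorithm behaves identically on the final instance.

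*Step 2: the signal.* For a set $F$ of coordinates, put $\operatorname{lev}(F)=\sum_{i\in F}\|P_Ve_i\|_2^2$. This quantity never decreases, and it grows by at most 1 when a vector is inserted into $V$. An *epoch* has five stages.

1. Choose a copy of $H$ whose coordinates have $\operatorname{lev}\le1/\gamma$.
2. In this copy, follow $v_1,v_2,\dots$ until the end of the first step $gD$, $g>G$, at which $\operatorname{lev}(\Omega_g)\le7D$. Write $v=v_{gD}$ and $\Omega=\Omega_g$.
3. Choose $\Omega'\subseteq\Omega$ of size $D$. In $D$ steps, move to $\bar x=v+\sigma\mathbf 1_{\Omega'}$, one coordinate at a time.
4. Build $2m$ chains, which takes $D$ steps. During each chain the signal is $\bar x-ae_{c_0}$, with $a=\sigma,2\sigma,\dots,m\sigma,(m-1)\sigma,\dots,0$.
5. Return to zero by reversing stages 3 and 2.

Stage 2 does stop. Otherwise the copy would end with $\operatorname{lev}>7GD$, although at most $6GD$ vectors were inserted.

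An epoch lasts between $D$ and $5GD$ steps, and selects $2m(k+1)\le2D$ pairs. We run $\lfloor T/(5GD)\rfloor$ epochs and keep the signal at zero afterwards. Hence $\dim V\le7T$ and $\dim W\le3T$ throughout. The choice in stage 1 is thus possible by averaging, and the vectors $w$ exist. The signal has $\ell_1$ norm at most $(2GD+D+m)\sigma\le n$.

*Step 3: selecting the pairs.* To start a chain, choose a spare coordinate $c_0$ with $\|P_Ve_{c_0}\|_2^2\le1/\gamma$, again by averaging. Put $q_0=P_{V^\perp}e_{c_0}/\|P_{V^\perp}e_{c_0}\|_2^2$. Then (6) holds, and

$$\|q_0-e_{c_0}\|_2^2\le2/\gamma. \tag{8}$$

For the other pairs, maintain a set $F$, equal to $\Omega$ at the end of stage 2. When a pair is needed, remove any $c$ from $F$ and compute, with the updated $F$,

$$\nu_c=\min\{\|q\|_2^2+\gamma\|q|_F\|_2^2:\ q\perp V,\ q(c)=1\}\in[1,\infty].$$

If $\nu_c\le\nu$, select $c$ and the minimizer $q$. Otherwise reject $c$ and repeat.

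We show that $F$ never becomes empty. Let $\Psi$ be the logarithm, in base $1+\gamma$, of the determinant of the form $\|q\|_2^2+\gamma\|q|_F\|_2^2$ on $V^\perp$. Since $\log_{1+\gamma}(1+\gamma s)\ge s$ on $[0,1]$, initially

$$\Psi\ge\sum_{i\in\Omega}\|P_{V^\perp}e_i\|_2^2\ge R-7D .$$

The eigenvalues of the form lie in $[1,1+\gamma]$. By interlacing, an insertion into $V$ decreases $\Psi$ by at most 1. Stages 3 and 4 make at most $6D+4D=10D$ insertions.

By the matrix determinant lemma, removing $c$ decreases $\Psi$ by exactly $\log_{1+\gamma}(1+\gamma/\nu_c)$. This is at most 1 for a selected coordinate and at most $1-\alpha/5$ for a rejected one. If $F$ became empty, then $\Psi=0$, and so

$$R-7D\le10D+2D+(1-\alpha/5)R .$$

This contradicts $R\ge100D/\alpha$.

*Step 4: a point of small cost.* Fix a chain and one of its steps $t$, with $\widetilde x_t=\bar x-ae_{c_0}$. Since $(k+1)a\le D\sigma$, the vector

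$$x^\circ=(\sigma-ka/D)\mathbf 1_{\Omega'}+a\sum_{l=1}^ke_{c_l}$$

is nonnegative. It is supported on $\Omega$, with $\|x^\circ\|_1=D\sigma$ and $\|x^\circ\|_2^2\le(\sigma+a)D\sigma\le8m^3\sigma^2$. Write

$$x^\circ-\widetilde x_t=a\chi-u,\qquad \chi=\sum_{l=0}^ke_{c_l},\qquad u=v+(ka/D)\mathbf 1_{\Omega'} .$$

By stage 1 and orthogonality, the vectors $q$ of earlier epochs satisfy $\sum q(c)^2\le\nu/\gamma$ at each coordinate $c$ of the current copy. All other $q$ are orthogonal to $u$, because $v,\bar x\in V$ before stage 4. By (7), $\|Bu\|_2\le\|u\|_1/\sqrt\gamma\le1/n$.

Next consider the values $q(c_l)$ for $q\ne q_l$. Vectors selected after $q_l$ vanish at $c_l$. For $l=0$, the earlier vectors have total squared value at most $\nu/\gamma$, by the choice of $c_0$. For $l\ge1$, each earlier vector of the same epoch has $q(c_l)^2\le\nu/\gamma$, either by (8) or because $c_l$ was still in $F$. In all cases,

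$$\sum_{q\ne q_l}q(c_l)^2\le(2D+1)\nu/\gamma\le n\nu/\gamma .$$

The array $(\langle q,\chi\rangle)_q$ is therefore within Euclidean distance $(k+1)\sqrt{n\nu/\gamma}$ of the array that is 1 on this chain and 0 elsewhere. The differences in (7) vanish on the latter array, so $\|B\chi\|_2\le(k+1)n^{-3/2}$. Altogether, $\|B(x^\circ-\widetilde x_t)\|_2\le n^{-1/2}+n^{-1}\le1$.

The columns of $A_0$ in $\Omega$ are identical, so $A_0(\widetilde x_t-x^\circ)=A_0v$. With $\bar f=\frac12\|A_0v\|_2^2+D\sigma$, we obtain

$$f_t(x_t^\star)\le f_t(x^\circ)\le\bar f+\tfrac12+4m^3\sigma^2/n. \tag{9}$$

*Step 5: the cost of the action.* By Lemma 2, $p=A_0^\top A_0v$ satisfies $\|p\|_\infty\le1$, equals 1 on $\Omega$, and vanishes at $c_0$. Convexity gives $\frac12\|A_0(\widetilde x_t-x)\|_2^2\ge\bar f-\langle p,x\rangle$, and $\|x\|_1-\langle p,x\rangle\ge|x(c_0)|$.

The vector $q_k$ is selected after step $t$, so it is orthogonal to $x_t-\widetilde x_t$. Also $\langle q_0,\widetilde x_t\rangle=-a$. Applying Cauchy–Schwarz to the terms of this chain in (7), we get

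$$f_t(x_t)\ge\bar f+|x_t(c_0)|+\frac{\kappa^2}{2k}\big(\langle q_0,x_t\rangle+a\big)^2. \tag{10}$$

At least $m$ steps of the chain have $a\ge m\sigma/2$. Consider one of them, and suppose first that $\|x_t\|_1\le3n$. If $|\langle q_0,x_t\rangle|\ge a/2$, then (8) gives $|x_t(c_0)|\ge m\sigma/4-1$. Otherwise the last term of (10) is at least $m\sigma^2/(1024\nu)$. In both cases $f_t(x_t)\ge\bar f+m\sigma^2/(1024\nu)$. The last two terms of (9) are $o(m\sigma^2/\nu)$, so

$$f_t(x_t)-f_t(x_t^\star)\ge m\sigma^2/(2048\nu).$$

The same bound holds if $\|x_t\|_1>3n$, because then $f_t(x_t)>3n$ while $f_t(\widetilde x_t)\le3n/2$.

Each epoch contains at least $D/2$ such steps, and there are at least $T/(10GD)$ epochs. All other losses are nonnegative. Hence

$$Reg_T^d\ge\frac T{20G}\cdot\frac{m\sigma^2}{2048\,\nu}=n^{1/2-3\alpha-o(1)}T\ge n^{1/2-\varepsilon}T .$$

Undoing the rescaling multiplies the costs by $\lambda^2$. ∎

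We conclude by justifying the comparisons made after the theorems.

**Remark 1.** *The constant in (1) is asymptotically optimal, and IST does not attain it.* Let $\lambda=1$ and $\sigma\le1$. Take $A=(1\ \ 0)$, and let the first coordinate of the signal be a reflected simple random walk on $\sigma\mathbb Z\cap[0,n]$. From any position in $[2,n-1]$, the next minimizer takes two equally likely values at distance $2\sigma/(1+\mu)$. Any action then has expected loss at least $\sigma^2/(2(1+\mu))$. These positions have long-run frequency $1-O(1/n)$. So even a learner that knows $A$ has long-run expected regret at least $(\frac12-O(1/n))\sigma^2$ per step.

For the online IST of [1], take $A=\operatorname{diag}(1,2/\sqrt n)$ with $n$ large, so that its step size satisfies $\tau<1$. Let the second coordinate of the signal sweep back and forth across $\sigma\mathbb Z\cap[n/4,n]$. During a sweep, the lag $b_t=x_t^\star(2)-x_t(2)$ obeys $b_{t+1}=(1-\rho)b_t\pm\sigma'$ with a fixed sign, where $0<\rho\le5/n$ and $\sigma'\ge4\sigma/5$. The lag is monotone during the sweep, and it changes by at least $\sigma'/2$ whenever $|b_t|\le n\sigma'/10$. It thus spends at most $0.4n+1$ steps in that range, out of at least $3n/4-2$. On the other steps the loss is at least $2b_t^2/n=\Omega(n\sigma^2)$.

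**Remark 2.** *Randomization avoids the jump in regret.* Use independent standard Gaussian left queries $w_s$. Let $\zeta_t$ be the largest entrywise error of $\frac1t\sum_{s\le t}A^\top w_sw_s^\top A$ as an estimate of $A^\top A$. Bernstein's inequality gives $\mathbb E\zeta_t=O(\sqrt{\ln N/t}+\ln N/t)$.

Replace the data term of $f_t$ by the computable quantity $\frac1{2t}\sum_{s\le t}\langle w_s,y_t-Ax\rangle^2$, and minimize over the ball $\|x\|_1\le2\beta$, which contains $x_t^\star$. The resulting $x_{t+1}$ satisfies $f_t(x_{t+1})-f_t(x_t^\star)\le9\beta^2\zeta_t$. By (3), at any speed,

$$\mathbb E\,Reg_T^d\le\big(\tfrac12\sigma^2+o(1)\big)T$$

as $T\to\infty$ with $\beta,\sigma$ fixed and $N$ polynomial in $T$, as it is in the proof of Theorem 3. In such dimensions, deterministic and randomized algorithms therefore have polynomially different long-run regret just beyond the speed limit.
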